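# KF-CS Under Continual Support Change: The Optimal Gap to the Genie-Aided Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem for Kalman filtered compressive sensing (KF-CS) needs a support that only grows, with long pauses between changes. We allow $s$ additions and $s$ removals in every frame, indefinitely. The signal has length $m$ and at most $S$ nonzero entries, which follow Gaussian random walks or first order autoregressions with known parameters. Assume sub-Gaussian noise, the original restricted isometry condition, and $s\log(em/s)\le cS$. A recursive polynomial-time variant of KF-CS then stays within mean square distance $O(s\log(em/s))$ of the genie-aided Kalman filter at every time after a logarithmic start-up. Constants depend on the model parameters but not on the dimensions. For Gaussian noise this order is optimal, and the genie's error can be matched asymptotically if and only if $s\log(em/s)=o(S)$. We also find the exact constant for random walks without removals, Gaussian noise and a random matrix with $n$ rows. If $S/n\to\rho<1$, $s\le\min(m^{1-\epsilon},S/\log^4m)$ and $\log^2m\le t\le m$, the minimax distance at time $t$ is $(2+o(1))\,\sigma_{obs}^2\,s\log(m/s)/(1-\rho)^2$.

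## I. Introduction

KF-CS [1], [2] tracks a sparse signal sequence by running a Kalman filter (KF) on a support estimated by compressive sensing (CS). Its benchmark is the genie-aided KF, which is told the true supports. Theorem 1 of [1] states that the two filters become close, with probability $1-\epsilon$, some time after each support change. It assumes bounded noise, a correct initial support, no removals and finitely many additions. It also needs a pause between changes that grows like $S_a^2/\epsilon^2$, where $S_a$ is the number of simultaneous additions.

The sequences that motivate KF-CS have no such pauses. In the MRI data of [3], a small fraction of the support changes from each frame to the next. In that regime a filter may never hold the correct support, so one cannot argue by first detecting the support and then waiting for the KF to settle.

We determine how close a filter can stay to the genie in this regime. Theorem 1 bounds the distance by the CS cost of the *changes* in one frame. When the support does pause, it gives convergence to the genie with a delay logarithmic in $1/\epsilon$. Theorem 2 is a matching lower bound for Gaussian noise. Theorem 3 gives the exact constant for random matrices and addition-only random walks.

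Among earlier results, the closest that allow changes in every frame are the time-invariant error bounds of Zhan and Vaswani [4] and of Charles, Balavoine and Rozell [5]. They do not show that the error approaches that of the genie-aided KF. Ziniel and Schniter [6] compare with the support-aware filter numerically. For one static $s$-sparse vector and a Gaussian design, Su and Candès [7] prove the sharp risk $2\sigma^2s\log(m/s)$. Theorem 3 is a filtering counterpart of their result.

Several ingredients are borrowed:

- the least squares (LS) restart of the KF [1];
- CS on frame differences [8];
- thresholding of averaged correlation energies [9];
- removal of the known part of the support before CS, as in LS-CS and modified-CS (see [3]);
- the Dantzig selector [10] and the restricted isometry argument of Candès [11];
- exponential weights for inverses of banded matrices [12];
- independent-block priors from sparse minimax theory (see [7]) and Wolfowitz's strong converse argument [13].

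Section II gives the model and the algorithm. Section III states the results, and the Appendix proves them.

### A. Notation and Problem Definition

$A_i$ is column $i$ of $A$, and $A_T$ collects the columns indexed by $T$. The matrix $I_T$ zeroes the coordinates outside $T$, and $\Pi_T:=I-A_TA_T^\dagger$. Vectors indexed by $T$ are padded with zeros when needed. We write $\triangle$ for symmetric difference, $\|v\|_0$ for support size, and $\delta_S$ for the restricted isometry constant.

We observe
$$y_t=Ax_t+w_t,\qquad t\ge0,$$
where $A$ is $n\times m$ with unit norm columns and $n<m$. The $w_t$ are independent of each other and of the signal. They have mean zero and covariance $\sigma^2I$, with $\sigma^2=\sigma^2_{obs}>0$, and satisfy
$$\mathbb Ee^{v'w_t}\le e^{\kappa^2\|v\|^2/2}\quad\text{for all }v.$$
Gaussian noise has $\kappa=\sigma$. The bounded noise $\|w_t\|\le\xi$ of [1] satisfies this with $\kappa=\xi$.

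The letters $c,C$ denote positive constants whose values may change between occurrences. They depend only on $\sigma,\kappa$, the parameters $a,q,q_0$ below, and the isometry bound $\delta$. They never depend on $m,n,S,s,t$ or the tuning parameter $\ell$.

## II. KF-CS for a Continually Changing Support

### A. Signal Model

***Signal Model** 1:* Fix $a\in[0,1]$, $q=\sigma_{sys}^2>0$ and $q_0=\sigma^2_{sys,0}>0$.

1) The supports $N_t$ are deterministic and unknown, with $|N_t|\le S\le m/2$ and $N_{-1}=\emptyset$.

2) $x_t=aI_{N_t}x_{t-1}+\nu_t$, with $x_{-1}=0$.

3) The entries $\nu_{t,i}$ are independent centered Gaussians. Their variance is $q$ on $N_t\cap N_{t-1}$, $q_0$ on $N_t\setminus N_{t-1}$, and zero elsewhere.

The case $a=1$ is the random walk of [1], in which a removed coefficient can be arbitrarily large. The case $a<1$ has bounded power.

### B. Genie-Aided Kalman Filter

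Let $\bar x_t$ be the output of the KF that knows $N_0,\dots,N_t$. For an estimate $\hat x_t$, put $\mathrm{diff}_t:=\hat x_t-\bar x_t$. We call $\mathbb E\|\mathrm{diff}_t\|^2$ the *gap*.

The genie's prediction covariance on $N_t$ is at least $\min(q,q_0)I$. If $\delta_S\le\delta<1$, the information form of the update therefore gives
$$c|N_t|\le\mathbb E\|x_t-\bar x_t\|^2\le C|N_t|.\tag{1}$$
For Gaussian noise, $\bar x_t$ is a conditional mean. Hence, for every causal estimator and every fixed index set $J$,
$$\mathbb E\|(\hat x_t-x_t)_J\|^2=\mathbb E\|(\bar x_t-x_t)_J\|^2+\mathbb E\|(\mathrm{diff}_t)_J\|^2.\tag{2}$$

### C. The Algorithm

Choose $\ell\ge\log(em/S)$ and set
$$\lambda^2=16(q+\kappa^2)\ell,\qquad \alpha=2\sqrt{C_0}\,\lambda,\qquad k=\lceil\gamma\sqrt\ell\rceil,\qquad h=k^2.$$
Here $C_0$ comes from Lemma 1. The constants $\gamma\ge2$ and $C_1$ (used below) are fixed in the proofs.

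Let $\psi(z):=\|(|z|-\lambda)_+\|$, with the operations taken entrywise. To compute $\mathrm{CS}_K(B,y)$, solve the convex program
$$\min_\beta\ \lambda\|\beta\|_1+\psi\big(B'(y-B\beta)\big)^2$$
and keep the $K$ entries of largest magnitude. We set $\mathrm{CS}_0=0$.

A new copy of the following procedure starts every $h$ frames. The index $u=0,\dots,4h$ is the copy's local time.

***KF-CS Algorithm** 1:*

1) **Jumps** ($u\ge1$). Compute $d_u=y_u-ay_{u-1}$ and $\hat\phi_u=\mathrm{CS}_S(A,d_u)$.

2) **Core support** (at $u=h$). Let $T$ be the set of $i$ with
$$\frac1h\sum_{u=1}^h\big(A_i'(d_u-A\hat\phi_u)\big)^2>\theta:=(1+a^2)\sigma^2+q/2.$$
If $|T|>3S/2$, replace $T$ by $\emptyset$. Put $T_0=T$.

3) **Additions** ($u>h$). Divide these frames into batches $j=1,2,\dots$ of length $k$.
   - If $a<1$, put $T_j=T$.
   - If $a=1$, at the end of batch $j$ compute
   $$\hat\beta_j=\mathrm{CS}_{\lfloor S/4\rfloor}\Big(\Pi_{T_{j-1}}A_{T_{j-1}^c},\ k^{-1/2}\sum_{u\in\text{batch }j}\Pi_{T_{j-1}}y_u\Big).$$
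   Propose $T_j=T_{j-1}\cup\{i:|\hat\beta_{j,i}|>\alpha\}$. Accept if its size is at most $3S/2$, and otherwise put $T_j=T_{j-1}$.
   - For $u$ in batch $j+1$, put $\hat N_u=T_j$ and $b_u=I_{T_j\setminus T}A_{T_j}^\dagger y_u$.

4) **KF on the core** ($u\ge t_1:=2h+1$). Use the observations $y_u-Ab_u$ and the matrix $A_T$. Start from $\hat z_{t_1}=A_T^\dagger(y_{t_1}-Ab_{t_1})$ and $P_{t_1}=\sigma^2(A_T'A_T)^{-1}$. Afterwards predict $a\hat z_{u-1}+I_T\hat\phi_u$, with covariance $a^2P_{u-1}+qI$, and apply the usual update.

5) **Output** ($3h<u\le4h$). Let $\hat x_u$ be the projection of $\hat z_u+b_u$ onto the ball with center $\mathrm{CS}_S(A,y_u)$ and radius $C_1\sqrt{S\ell}$.

At global times $t\le3h$, output $\mathrm{CS}_S(A,y_t)$.

*Remark 1:* Four copies run at a time. Each stores one past frame, running sums, index sets and a KF state. The algorithm needs neither the change times nor the initial support.

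## III. Error Stability

### A. The Stability Result

The argument has three steps. We bound the CS error, then the number and energy of the support errors, and finally their effect on the KF. No step requires the estimated support to be correct.

**Lemma 1:** Let $\delta_{2K}(B)\le\delta<\sqrt2-1$, $K\ge1$, and $y=B\beta+\varepsilon$ with $\|\beta\|_0\le K$. Put $\zeta=\psi(B'\varepsilon)$. There is $C_0=C_0(\delta)$ such that
$$\|\mathrm{CS}_K(B,y)-\beta\|^2\le C_0\big(\lambda^2\|\beta\|_0+\zeta^2+\zeta^4/(\lambda^2K)\big).$$

Define the true jump by $\phi_u:=I_{N_u\triangle N_{u-1}}(x_u-ax_{u-1})$.

**Lemma 2:** Let $\delta_{2S}\le\delta<\sqrt2-1$. Consider one copy and a local time $t\in(3h,4h]$. Suppose each of the frames $1,\dots,t$ has at most $s$ additions and at most $s$ removals, where $s\ge0$ is an integer and $s\ell\le cS$. Put $V=\bigcap_{u=0}^tN_u$ and $\mathcal B=s\ell+me^{-\ell}$. There is an event $\mathcal G$ such that, for $2h<u\le t$,

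1) $S\ell\Pr(\mathcal G^c)\le C\mathcal B$;

2) $\mathbb E|T\triangle V|+\mathbb E|\hat N_u\setminus T|\le C\mathcal B$;

3) $\mathbb E\|\hat\phi_u-\phi_u\|^2+\mathbb E\big[1_{\mathcal G}\|b_u-I_{T^c}x_u\|^2\big]\le C\mathcal B$.

For the next lemma fix $t$. Let $x_u+e_u$, $u\le t$, be the genie's smoothed estimates given all data through time $t$, so that $\bar x_t=x_t+e_t$. Put $p_u=e_u-ae_{u-1}+I_{N_u\cap N_{u-1}}\nu_u$ for $u\le t$, and $p_{t+1}=0$. Define
$$g_{u,i}=|A_i'(w_u-Ae_u)|+|e_{u,i}|+|p_{u,i}|+|p_{u+1,i}|.$$
Let $\Lambda_u$ contain the indices that lie in some, but not all, of $T,N_{u-1},N_u,N_{u+1}$. The last set is omitted when $u=t$.

**Lemma 3:** Run Step 4 from any time $t_1$, with any $T$, $\hat\phi_u$ and $b_u$ supported off $T$. All three may be random. Suppose that $A_T$ and all $A_{N_u}$, $u\le t$, have singular values in $[c,C]$, and that $\|A_{N_u\cup\,\mathrm{supp}\,b_u}\|\le C$. There is a constant $\omega\in(0,1)$ such that:

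1) For every realization,
$$\|\hat z_t+b_t-\bar x_t\|^2\le C\sum_{u=t_1}^t\omega^{t-u}\Big(\|b_u-I_{T^c}x_u\|^2+\|\hat\phi_u-\phi_u\|^2+\sum_{i\in\Lambda_u}g_{u,i}^2\Big)+C\omega^{t-t_1}\|p_{t_1}\|^2 .$$

2) $\Pr(g_{u,i}>x)\le Ce^{-cx^2}$ for $x>0$, and $\mathbb E\|p_u\|^2\le CS$.

3) If a set $\Lambda$ is determined by the data through time $t_0<t_1-1$, and $\|A_\Lambda\|\le C$, then
$$\mathbb E\sum_{u=t_1}^t\omega^{t-u}\sum_{i\in\Lambda}g_{u,i}^2\le C\big(\mathbb E|\Lambda|+S\omega^{t-t_0}\big).$$

Combining the lemmas gives the main result.

**Theorem 1 (Stability):** Assume Signal Model 1 and $\delta_{2S}\le\delta<\sqrt2-1$. Run Algorithm 1 with any $\ell\ge\log(em/S)$, so that $h\le C\ell$. Let $s_t$ be the largest number of additions, or of removals, in a frame $u\ge1$ with $t-4h<u\le t$.

1) At every $t>3h$ with $s_t\ell\le cS$,
$$\mathbb E\|\mathrm{diff}_t\|^2+\mathbb E|\hat N_t\triangle N_t|\le C\big(s_t\ell+me^{-\ell}\big).$$

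2) At every $t$, however fast the support changes, $\mathbb E\|\mathrm{diff}_t\|^2\le CS\ell$.

Taking $s_t=0$ and applying Markov's inequality gives convergence during pauses, as in [1].

**Corollary 1:** Under the assumptions of Theorem 1, let $\epsilon,\epsilon_{\rm err}\in(0,1)$ and $\ell=\log(Cm/(\epsilon\,\epsilon_{\rm err}))$. If $t>3h$ and the support has not changed in the last $4h=O(\ell)$ frames, then
$$\Pr\big(\|\mathrm{diff}_t\|^2\le\epsilon_{\rm err},\ \hat N_t=N_t\big)\ge1-\epsilon .$$
Earlier additions and removals are unrestricted.

### B. Optimality

In this subsection $1\le s\le S$ and $\ell=\log(em/s)$. Let $\mathcal C$ be the class of support sequences with $S/2\le|N_t|\le S$ and with at most $s$ additions and $s$ removals at each $t\ge1$.

**Theorem 2 (Lower Bound):** Assume Gaussian noise, $\delta_S\le\delta<1$, $S\ge2$ and $m/s\ge C$. There is a probability distribution on $\mathcal C$ under which every causal estimator satisfies
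$$\mathbb E\|\mathrm{diff}_t\|^2\ge c\min(S,s\ell)\qquad\text{for all }t\ge\ell .$$

**Corollary 2:** Assume Gaussian noise, $S\ge2$ and $\delta_{2S}\le\delta<\sqrt2-1$. Let
$$\Gamma=\inf_{\text{causal estimators}}\ \limsup_{t\to\infty}\ \sup_{\mathcal C}\ \mathbb E\|\mathrm{diff}_t\|^2 .$$
If $s\ell\le cS$, then $cs\ell\le\Gamma\le Cs\ell$. As $m\to\infty$ with the model parameters fixed, $\Gamma/S\to0$ if and only if $s\log(em/s)=o(S)$.

By (1) and (2), $\Gamma/S\to0$ means that the ratio of the achievable mean square error to the genie's tends to one. The corollary follows from Theorems 1 and 2. When $m/s<C$, apply Theorem 2 with $\lfloor m/C\rfloor$ in place of $s$.

The last result concerns the addition-only random walk of [1], with no pause between additions.

**Theorem 3 (Exact Gap):** Let $a=1$ and let the noise be Gaussian. Let the columns of $A$ be independent and uniform on the unit sphere, independent of signal and noise, and known to the estimator. Fix $q,q_0,\sigma$ and $\epsilon>0$. Let $m\to\infty$ with
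$$S/n\to\rho\in[0,1),\qquad 1\le s\le\min(m^{1-\epsilon},\,S/\log^4m),\qquad\log^2m\le t\le m.$$
Then
$$\inf_{\hat x_t}\ \sup\ \mathbb E\|\mathrm{diff}_t\|^2=(1+o(1))\,\frac{2\sigma^2}{(1-\rho)^2}\,s\log\frac ms .$$
The infimum is over causal estimators, and the expectation includes $A$. The supremum is over deterministic support sequences with $|N_u|\le S$, no removals, and at most $s$ additions at each $u\ge1$. For each $\eta>0$, a polynomial-time estimator that uses the last $O(\log m)$ frames attains this value asymptotically within a factor $1+\eta$.

### C. Discussion

Suppose $S=\pi m$ and a fraction $f$ of the support is replaced in each frame. By Theorem 1, the relative excess error is $O(f\log(e/(\pi f)))$ once this quantity is small. The bound does not depend on $m$. Thus a fixed fraction of the support may change in every frame, in any dimension.

The constant in Theorem 3 has a simple meaning. A new coefficient cannot be located until its observed energy reaches $2\sigma^2\log(m/s)$. The existing support hides a fraction $\rho$ of that energy, which gives one factor $1/(1-\rho)$. Meanwhile the missed coefficient biases the estimates of the others, which gives the second factor. The walk variance does not appear.

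Theorem 1 concerns a modification of KF-CS. Its support guarantee holds at each time separately, whereas the support claims of [1] are simultaneous over time. Its constants depend on the signal-to-noise ratio and are not optimized. With removals, or with $a<1$, we determine the order of the gap but not its constant.

## Appendix

### A. Some Useful Facts

Facts (F1)–(F3) are standard; see [14], and [15] for the Marchenko–Pastur law. For (F4) see [16].

**(F1)** Take $h$ independent variables with bounded sub-Gaussian parameters. The average of their squares deviates from its mean by more than a fixed constant with probability at most $2e^{-ch}$.

**(F2)** If $z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^W$ and $\Sigma\le vI$, then $\Pr(\|z\|>\sqrt v(\sqrt W+x))\le e^{-x^2/2}$.

**(F3)** If $z\sim\mathcal N(0,I_n/n)$ and $\|M\|\le C$, then $\Pr(|z'Mz-\mathrm{tr}M/n|>x)\le2e^{-cnx^2}$ for $0<x\le1$. An $n\times r$ matrix $G$ with independent such columns has singular values within $\sqrt{r/n}+x$ of $1$, except with probability $2e^{-nx^2/2}$. If $r/n\to\rho<1$, then $\mathrm{tr}(G'G)^{-1}/n\to\rho/(1-\rho)$ in probability.

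**(F4)** The Kalman smoother minimizes the sum of the squared observation and state residuals, each divided by its variance. Its last block is the KF output. An LS start corresponds to omitting the prior term at the first time.

**Lemma 4:** Let $\iota$ be uniform on $M$ values and let $Y\sim\mathcal N(\mu_\iota,\Sigma)$. Suppose that $D_i:=\frac12\mu_i'\Sigma^{-1}\mu_i\le(1-\eta)\log M$ for all $i$, where $0<\eta<1$. Then every estimator of the $\iota$-th unit vector has mean square error at least $1-2M^{-\eta^2/16}$.

*Proof:* Let $\pi$ be the posterior. The minimum error is $1-\mathbb E\|\pi\|^2=1-\mathbb E\pi_\iota$. Let $L_i$ be the likelihood ratio of $\mathcal N(\mu_i,\Sigma)$ to $\mathcal N(0,\Sigma)$, and let $\mathbb E_0$ denote expectation under the latter. Then
$$\mathbb E\big[\pi_\iota1\{L_\iota\le M^{1-\eta/2}\}\big]\le M^{-1}\sum_i\mathbb E_0\big[M^{1-\eta/2}\pi_i\big]=M^{-\eta/2}.$$
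Given $\iota=i$, we have $\log L_i\sim\mathcal N(D_i,2D_i)$. Hence $\Pr(L_\iota>M^{1-\eta/2})\le M^{-\eta^2/16}$. ∎

### B. Proof of Lemma 1

Let $\beta+v$ be the minimizer, and let $\tilde\zeta$ be the value of $\psi$ there. Keeping the $K$ largest entries at most doubles the error, so it suffices to bound $\|v\|$.

If $\beta=0$ and $\zeta\le\lambda$, optimality gives $\|v\|\le\|v\|_1\le\zeta^2/\lambda\le\zeta$.

Otherwise put $r=\min(K,\|\beta\|_0+\lceil\zeta^2/\lambda^2\rceil)\ge1$ and $\mu=\lambda\sqrt r$. Then $\mu^2\le2(\lambda^2\|\beta\|_0+\zeta^2)$. Choose $J_0\supseteq\mathrm{supp}\,\beta$ of size $r$. Split the other indices into blocks $J_1,J_2,\dots$ of size $r$, in decreasing order of $|v_i|$. Put
$$J=J_0\cup J_1,\qquad X=\|v_J\|,\qquad Y=\|v_{J_0^c}\|_1/\sqrt r .$$
As in [11], $\sum_{j\ge2}\|v_{J_j}\|\le Y$, so $\|v\|\le X+Y$.

Optimality gives $\mu Y+\tilde\zeta^2\le\mu X+\zeta^2$. Therefore $Y\le X+\zeta^2/\mu$ and $\tilde\zeta\le\zeta+\sqrt{\mu X}$.

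Expand $\|Bv_J\|^2=v_J'(B'Bv)_J-\sum_{j\ge2}(Bv_J)'Bv_{J_j}$. Restricted isometry yields
$$(1-\delta)X\le\|(B'Bv)_J\|+\sqrt2\,\delta Y\le2\sqrt2\,\mu+\zeta+\tilde\zeta+\sqrt2\,\delta Y .$$
The second inequality uses $B'Bv=B'\varepsilon-B'(y-B(\beta+v))$ and $|J|\le2r$. Since $1-\delta-\sqrt2\delta>0$, we get $\|v\|\le C(\mu+\zeta+\zeta^2/\mu)$. If $r<K$ then $\mu\ge\zeta$, and otherwise $\mu=\lambda\sqrt K$. The claim follows in both cases. ∎

We use the lemma in the following form. Suppose each entry of $B'\varepsilon$ is sub-Gaussian with variance proxy $2(q+\kappa^2)$. Integrating the tails gives $\mathbb E\zeta^2\le Cme^{-4\ell}$ and $\mathbb E\zeta^4\le Cm^2e^{-4\ell}$. Recall that $me^{-\ell}\le S$. For $K\ge S/8$ and $R:=\zeta^2+\zeta^4/S$, it follows that
$$\|\mathrm{CS}_K(B,y)-\beta\|^2\le\tfrac14\alpha^2\|\beta\|_0+CR,\qquad\mathbb ER\le Cme^{-2\ell}.\tag{3}$$
This also holds when $K=0$ and $\beta=0$. Note that $\lfloor S/4\rfloor$ is either zero or at least $S/8$.

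### C. Proof of Lemma 2

Let $U=\bigcup_{u=0}^tN_u$. Then $|U\setminus V|\le8hs\le Cs\ell$. For small $c$ we have $|U|\le2S$ and $2s\le S$.

*Jumps.* We have $d_u=A\phi_u+\varepsilon_u$, where
$$\varepsilon_u=AI_{N_u\cap N_{u-1}}\nu_u+w_u-aw_{u-1}.$$
If $|J|\le S$, then $\|A_J'A_i\|^2$ is at most $\delta^2$ for $i\notin J$, and lies in $[1,1+\delta^2]$ for $i\in J$. So (3) applies, with a remainder $R_u$, and
$$\|\hat\phi_u-\phi_u\|^2\le C(s\ell+R_u).\tag{4}$$
This proves the first half of claim 3.

*Core support.* Let $E_i=h^{-1}\sum_{u=1}^h(A_i'\varepsilon_u)^2$. Its mean is at least $\theta+q/2$ for $i\in V$. Since $\delta^2<1/5$, its mean is at most $\theta-3q/10$ for $i\notin U$.

Let $M_0$ count the $i$ with $|E_i-\mathbb EE_i|>q/10$. The $\varepsilon_u$ with $u$ of one parity are independent. So (F1) gives $\mathbb EM_0\le4me^{-ch}\le4me^{-2\ell}$ for large $\gamma$. Put $Z_1=M_0+\sum_{u=1}^tR_u$.

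Suppose the test misclassifies an index $i\in V\cup U^c$ that is not counted by $M_0$. By the triangle inequality in $\mathbb R^h$,
$$h^{-1}\sum_{u=1}^h\big(A_i'A(\hat\phi_u-\phi_u)\big)^2\ge c .$$
Sum this over any set of at most $2S$ such indices. The vectors $\hat\phi_u-\phi_u$ are $2S$-sparse, so restricted isometry and (4) bound the size of the set by $C(s\ell+Z_1)$.

The set $T'$ that passes the test thus satisfies $\min(|T'\triangle V|,2S)\le C(s\ell+Z_1)$. If $T'$ is kept, then $|T'\triangle V|\le5S/2$. If it is discarded, then $|T'\triangle V|>S/2\ge|T\triangle V|/2$. In both cases
$$|T\triangle V|\le C(s\ell+Z_1).\tag{5}$$

*The case $a<1$.* Let $\mathcal G$ be the whole space. Here $b_u=0$, and all signal entries have bounded variance. For $u>2h$, $x_u$ is the sum of a term independent of $T$ and a term of norm at most $a^h\|x_h\|$. Hence
$$\mathbb E\|I_{T^c}x_u\|^2\le C\,\mathbb E|U\setminus T|+CSa^{2h}\le C\mathcal B$$
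for large $\gamma$. This finishes the case $a<1$. From now on $a=1$.

*Small coefficients in a batch.* Consider only batches completed before time $t$. Let $\mathcal F_j$ be generated by the signal and noise before batch $j$. Let $\Delta_j$ contain the indices outside $T_{j-1}$ that are active at some frame of batch $j$. It is $\mathcal F_j$-measurable. Put $n_j=|\Delta_j|$ and
$$\beta_j=k^{-1/2}\sum_{u\in\text{batch }j}I_{T_{j-1}^c}x_u .$$

All but at most $2sk$ indices of $\Delta_j$ are active throughout the batch. Given $\mathcal F_j$, their entries $\beta_{j,i}$ are independent Gaussians with variance at least $(q/k)\sum_{r<k}r^2\ge qk^2/8$. For large $\gamma$, each lies in $[-2\alpha,2\alpha]$ with probability at most $1/8$. Let $W_j$ count those that do. Since $(e-1)/8<1/4$,
$$\mathbb E[e^{W_j-n_j/4}\mid\mathcal F_j]\le1 .$$
Put $X_j=(W_j-n_j/4-sk)_+$. If $s\ge1$, then $\mathbb EX_j\le e^{-sk}\le se^{-\sqrt\ell}$. If $s=0$, then $X_j\le n_j\le CZ_1$ by (5).

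For $v$ supported off $T_{j-1}$, we have $\|\Pi_{T_{j-1}}Av\|=\min_z\|Av-A_{T_{j-1}}z\|$. Also $|T_{j-1}|+2\lfloor S/4\rfloor\le2S$. So the matrix of Step 3 has isometry constant at most $\delta$ at order $2\lfloor S/4\rfloor$. Given $\mathcal F_j$, its noise satisfies the hypothesis of (3). Let $R_j'$ be the remainder, and define
$$Z=Z_1+\sum_j(X_j+R_j'),\qquad\mathcal G=\{Z\le cS\}.$$
There are at most $3k$ batches, so
$$\ell\,\mathbb EZ\le C\ell^3\big(se^{-\sqrt\ell}+me^{-2\ell}\big)\le C(s+me^{-\ell}).\tag{6}$$
Markov's inequality now gives claim 1.

*Contraction.* On $\mathcal G$, (5) gives $n_j\le|U\setminus T|\le C(s\ell+Z)\le S/4$ for small $c$. By (3),
$$\|\hat\beta_j-\beta_j\|^2\le\alpha^2n_j/4+CR_j'.\tag{7}$$
So at most $n_j/4+CR_j'$ entries have error $\alpha$ or more, and at most $5n_j/4+CR_j'$ indices are proposed.

Suppose the proposal is accepted. An index of $\Delta_j$ then stays missed only if it changed status in the batch, is counted by $W_j$, or has error at least $\alpha$. At most $sk$ indices are added in the next batch. Therefore
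$$n_{j+1}\le n_j/2+4sk+X_j+CR_j'.\tag{8}$$

Assume that the first $j-1$ proposals were accepted. Summing (8) gives $n_1+\dots+n_j\le C(s\ell+Z)$. Together with (5), this bounds the size of the $j$-th proposed set by $S+C(s\ell+Z)$. None of the constants in this bound depends on the $c$ in the hypothesis and in $\mathcal G$. We fix that $c$ so small that the bound is at most $3S/2$.

By induction, all proposals are accepted on $\mathcal G$. Iterating (8) and using $k^22^{-k}\le2$, we obtain
$$|T_j\setminus T|\le C(s\ell+Z),\qquad n_j\le C(sk+Z)\quad(j\ge k).\tag{9}$$
Off $\mathcal G$, both left sides are at most $2S\le2Z/c$. So (9) holds everywhere after enlarging $C$. Claim 2 follows from (5), (6) and (9).

*Missed energy.* Let $u>2h$ lie in batch $j+1$, so that $j\ge k$. The definition of $b_u$ gives
$$\|b_u-I_{T^c}x_u\|^2\le C\|I_{T_j^c}x_u\|^2+2\|I_{T_j\setminus T}A_{T_j}^\dagger w_u\|^2 .$$
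The noise $w_u$ is independent of $(T,T_j)$. So the last term has mean at most $C\,\mathbb E|T_j\setminus T|\le C\mathcal B$.

At most $2sk$ indices were added since the start of batch $j$. Their total expected energy is at most $Csk^2\le Cs\ell$.

Every other $i\in N_u\setminus T_j$ lies in $\Delta_j\setminus T_j$ and has been active throughout. For an index active throughout, $x_{u,i}-k^{-1/2}\beta_{j,i}$ is centered, independent of $\mathcal F_j$, and has variance at most $2kq$. These differences contribute at most $Ck\,\mathbb En_j$.

Finally, on $\mathcal G$ we have $|\hat\beta_{j,i}|\le\alpha$ for $i\notin T_j$. So (7) gives
$$k^{-1}\sum_{i\in\Delta_j\setminus T_j}\beta_{j,i}^2\le C(kn_j+Z).$$
By (6) and (9), $k\,\mathbb En_j+\mathbb EZ\le C\mathcal B$. This proves claim 3. ∎

### D. Proof of Lemma 3

Put $\|z\|_\omega^2=\sum_u\omega^{t-u}\|z_u\|^2$. By (F4), both filters minimize quadratic functions. Each half-Hessian $\mathcal H$ is block tridiagonal, satisfies $\mathcal H\ge cI$, and has off-diagonal blocks of norm at most $1/q$.

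With $D=\mathrm{diag}(\omega^{(t-u)/2}I)$, we have $\|D\mathcal HD^{-1}-\mathcal H\|\le2(\omega^{-1/2}-1)/q$. Choose $\omega$ so close to $1$ that this is at most $c/2$. Then
$$\|z\|_\omega\le C\|\mathcal Hz\|_\omega .\tag{10}$$

*Claim 1.* Step 4 minimizes, over $z_u$ supported on $T$,
$$\sigma^{-2}\sum_{u=t_1}^t\|y_u-Ab_u-Az_u\|^2+q^{-1}\sum_{u=t_1+1}^t\|z_u-az_{u-1}-I_T\hat\phi_u\|^2 .$$
Evaluate half its gradient at $z_u=I_T(x_u+e_u)$. Entry $(u,i)$, for $i\in T$, is
$$G_{u,i}=-\sigma^{-2}A_i'(w_u-Ae_u)+q^{-1}(p_{u,i}-ap_{u+1,i})$$
plus three corrections:

- the term $\sigma^{-2}A_i'A\big(b_u-I_{T^c}(x_u+e_u)\big)$;
- bounded multiples of $(\hat\phi_{u'}-\phi_{u'})_i$, for $u'\in\{u,u+1\}\cap(t_1,t]$;
- the term $-q^{-1}p_{t_1,i}$, when $u=t_1$.

If $i\in T\setminus\Lambda_u$, then $G_{u,i}=0$ is one of the genie's normal equations. If $i\in\Lambda_u$, then $|G_{u,i}|\le Cg_{u,i}$. Also, $I_{T^c}e_u$ is supported on $N_u\setminus T\subseteq\Lambda_u$.

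So the squared $\omega$-norm of the gradient is bounded by the right side of claim 1. By (10), so is $\|\hat z_t-I_T\bar x_t\|^2$. The remaining part, $\|b_t-I_{T^c}(x_t+e_t)\|^2$, obeys the same bound.

*Claim 2.* The genie's normal equations read $\mathcal He=f$. For $i\in N_u$,
$$f_{u,i}=\sigma^{-2}A_i'w_u-\nu_{u,i}/\mathrm{Var}(\nu_{u,i})+a\nu_{u+1,i}/q,$$
with the last term absent at $u=t$. Since $\|\mathcal H^{-1}\|\le C$, each of the four terms of $g_{u,i}$ is the modulus of a bounded linear functional of the sub-Gaussian vector $(w,\nu)$. This gives the tail bound. The vector $p_u$ has at most $2S$ nonzero entries, which gives the second assertion.

*Claim 3.* Split $f$ into its blocks with $u\le t_0$ and those with $u>t_0$. Write $e=e^{\rm old}+e^{\rm new}$ accordingly. Since $\mathbb E\|f_u\|^2\le CS$, (10) gives $\mathbb E\|e^{\rm old}\|_\omega^2\le CS\omega^{t-t_0}$.

For $u\ge t_1$, the variables $g_{u,i}$ formed with $e^{\rm new}$ in place of $e$ are independent of $\Lambda$ and have bounded second moments. They contribute at most $C\,\mathbb E|\Lambda|$. Because $\|A_\Lambda\|\le C$, the rest contributes at most $C\,\mathbb E\|e^{\rm old}\|_\omega^2$. ∎

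### E. Proof of Theorem 1

Let $\chi$ be the distance from $\bar x_t$ to the ball of Step 5. By (3), the center is within $C\sqrt{S\ell}+C\sqrt R$ of $x_t$. Also
$$\|e_t\|\le C\sqrt{S\ell}+\|(|e_t|-C\sqrt\ell)_+\| .$$
For large $C$, Lemma 3(2) bounds the second moment of the last term by $CSe^{-2\ell}$. Thus $\mathbb E\chi^2\le Cme^{-2\ell}$ if $C_1$ is large.

Projection onto a ball is nonexpansive, so
$$\|\mathrm{diff}_t\|\le\min\big(\|\hat z_t+b_t-\bar x_t\|,\ 2C_1\sqrt{S\ell}\big)+\chi .\tag{11}$$
The bound by $2C_1\sqrt{S\ell}+\chi$ also holds for $t\le3h$. This proves claim 2.

For claim 1, use the local time of the copy that produces the output, and take $s=s_t$. Every $\Lambda_u$ lies in $\Lambda=(T\triangle V)\cup(U\setminus V)$. This set is determined at time $h$, has at most $4S$ elements, and satisfies $\mathbb E|\Lambda|\le C\mathcal B$.

Choose $\gamma$ so that $\omega^h\le e^{-\ell}$, and note that $t-t_1\ge h$. Lemmas 2 and 3, with $t_0=h$, give
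$$\mathbb E\big[1_{\mathcal G}\|\hat z_t+b_t-\bar x_t\|^2\big]\le C\mathcal B .$$
On $\mathcal G^c$, use the second term of the minimum in (11) and Lemma 2(1). Together these give $\mathbb E\|\mathrm{diff}_t\|^2\le C\mathcal B$.

The support bound follows from $\hat N_t\triangle N_t\subseteq\Lambda\cup(\hat N_t\setminus T)$. ∎

### F. Proof of Theorem 2

Let $\xi_1,\xi_2,\dots$ be the successive values of a newly added coefficient, and let $v_j=\mathbb E\xi_j^2\ge v_*:=\min(q,q_0)$. We call $j$ its age. For a small constant $c_2$, put $L=\lfloor c_2\ell\rfloor$ if $a<1$, and $L=\lfloor c_2\sqrt\ell\rfloor$ if $a=1$. For large $\ell$,
$$c(c_2)\,\ell\le\sum_{j\le L}v_j\le Cc_2\ell .$$

Keep $\lceil S/2\rceil$ fixed indices always active. Create $Q=\min(\lfloor S/2\rfloor,sL)$ slots. Give each slot two private blocks of $M=\lfloor m/(4sL)\rfloor$ further indices. For large $\ell$, we have $\log M\ge\ell/2$.

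Each slot holds one active index. At times $t\ge1$ with $t\equiv r\pmod L$, slot $r$ drops its index and draws a new one uniformly from its other block. The resulting sequence lies in $\mathcal C$.

Fix $t\ge L$ and a slot of age $j$, with current block $J$. The genie does at least as well as the linear estimator based on $y_t$ alone. So its error on $J$ is at most
$$\big(v_j^{-1}+(1-\delta)/\sigma^2\big)^{-1}\le(1-2\epsilon_0)v_j,$$
where $\epsilon_0>0$ depends only on $v_*,\delta,\sigma$.

Now reveal to the estimator the values $\xi_1,\dots,\xi_j$ and the entire signal except the current index $\iota$ of this slot. What remains to be observed is $A_\iota\xi_r$ plus noise, for $r\le j$. On the event $\mathcal A=\{\sum_{r\le j}\xi_r^2\le\sigma^2\log M\}$, Lemma 4 applies with $\eta=1/2$.

By Markov's inequality, $\Pr(\mathcal A^c)\le Cc_2$. By Cauchy–Schwarz, the estimator's error on $J$ is at least
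$$(1-2M^{-1/64})\,\mathbb E[\xi_j^21_{\mathcal A}]\ge(1-2M^{-1/64})(1-\sqrt{3Cc_2})\,v_j .$$
This is at least $(1-\epsilon_0)v_j$ if $c_2$ is small and $m/s$ is large. By (2), the gap on $J$ is at least $\epsilon_0v_j$.

If $Q=sL$, each age in $[1,L]$ occurs in $s$ slots, and the total gap is at least $cs\ell$. Otherwise it is at least $\epsilon_0v_*\lfloor S/2\rfloor$. ∎

### G. Proof of Theorem 3

Constants may now also depend on $\rho$, $\epsilon$ and a small fixed $\eta>0$. Note that $\ell$ has the order of $\log m$. With $C_2$ large, put
$$h=\lceil C_2\log m\rceil,\qquad L=\lceil\ell^{2/3}\rceil,\qquad W=\lceil\ell^{3/4}\rceil,\qquad V=N_{t-2h}.$$

*Step 1: the matrix.* Write $A$ as a Gaussian matrix with normalized columns, and condition on the columns in $V$. Apply (F3) with a union bound over a $1/4$-net of the unit $5sh$-sparse vectors, of size at most $(9m)^{5sh}$. Recall that $n\ge s\log^4m$.

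With probability $1-O(m^{-4})$, the singular values of $A_V$ lie in $[c,C]$, and
$$\big|(Av)'M(Av)-n^{-1}\mathrm{tr}(M)\|v\|^2\big|\le(C/\ell)\|v\|^2\tag{12}$$
for all $5sh$-sparse $v$ supported off $V$ and all
$$M\in\{I,\ \Pi_V,\ A_VA_V',\ (A_V^\dagger)'A_V^\dagger\}.$$
Normalizing the columns changes each by a factor $1+O(\sqrt{\log m/n})$, which (12) absorbs. Call such an $A$ good, and fix one.

By Schur complements, $A_{V\cup D}$ has singular values in $[c,C]$ whenever $|D|\le5sh$. Put $\mu=\mathrm{tr}(A_V'A_V)^{-1}/n$ and $\mathcal Lv=v-A_V^\dagger Av$. For the vectors in (12),
$$\|\mathcal Lv\|^2=(1+\mu+o(1))\|v\|^2 .\tag{13}$$
The quantity $\mu$ is bounded for good $A$. By (F3), $1+\mu-(1-|V|/n)^{-1}\to0$ in probability.

*Step 2: a small ball bound.* For a walk observed on $L$ consecutive frames, and any fixed $C$,
$$\Pr\Big(\min_z\sum_{r\le L}(\xi_r-z)^2\le C\ell\Big)\le e^{-c\ell^{1/6}}.\tag{14}$$
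To see this, take $c\ell^{1/6}$ disjoint time blocks of length $2\lceil\sqrt\ell\rceil$. The unit Haar vector of each block is orthogonal to constants. The corresponding coefficients of the walk are independent Gaussians of variance at least $c\ell$. On the event in (14), all of them have modulus at most $\sqrt{C\ell}$, and each does so with probability at most $1-c$.

*Step 3: the estimator.* Let $T_0$ contain the $i$ for which the average of $(A_i'(y_u-y_{u-1}))^2$ over $u\in(t-2h,t-h]$ exceeds $2\sigma^2+q(1+\rho)/2$. The mean of this average is at least $2\sigma^2+q$ on $V$. By (12), it is at most $2\sigma^2+q\rho+o(1)$ off $N_{t-h}$. Applying (F1) to each parity shows that
$$\mathcal G=\{V\subseteq T_0\subseteq N_{t-h}\}$$
has probability $1-O(m^{-4})$.

For $i\notin T_0$, let $z_i\in\mathbb R^W$ list the values $A_i'\Pi_{T_0}y_u/\|\Pi_{T_0}A_i\|$ over the last $W$ frames. A superscript $\circ$ denotes subtraction of the time average over these frames. Flag $i$ if
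$$\|z_i^\circ\|^2>2(1+\eta)\sigma^2\ell .$$
Let $T$ be $T_0$ together with the flagged indices. If more than $3sh$ are flagged, let $T=T_0$ instead.

Run Step 4 of Algorithm 1 on $T$ from time $t-h$, with $b_u=\hat\phi_u=0$. Call the result $\hat z$, and output its projection onto the centered ball of radius $m^2$. If any of these operations is undefined, output zero.

*Step 4: missed energy.* Condition on the data through time $t-h$, and assume $\mathcal G$. Taking a Schur complement in (12), the Gram matrix of the columns $\Pi_{T_0}A_j$, $j\in\{i\}\cup(N_t\setminus T_0)$, is within $C/\ell$ of $(1-|V|/n)I$. Hence
$$z_i^\circ=\|\Pi_{T_0}A_i\|\,x_i^\circ+\varepsilon_i,$$
where $x_i$ lists the values of coefficient $i$ over the last $W$ frames. The vector $\varepsilon_i$ is centered Gaussian, with covariance at most $(\sigma^2+CW^2/\ell^2)I=(\sigma^2+o(1))I$.

By (F2) and $W=o(\ell)$, an inactive index is flagged with probability at most $e^{-(1+\eta/2)\ell}$. So the set $F$ of false flags has mean size at most $se^{-\eta\ell/2}$. There are at most $2sh$ true flags, so the flags are discarded with probability at most $e^{-c\ell}$.

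Now take $i\in N_t\setminus V$. By (F2) again, outside an event of probability $e^{-c\ell}$, the event $i\notin T$ implies
$$\|x_i^\circ\|^2\le2(1+2\eta)\sigma^2\ell/(1-\rho).$$
If the age of $i$ exceeds $L$, then (14) bounds the probability of this by $e^{-c\ell^{1/6}}$. If the age is $j\le L$, then $\|x_i^\circ\|^2\ge(1-L/W)\|x_i\|^2$. In that case the values of the coefficient satisfy
$$\sum_{r\le j}\xi_r^2\le E_+:=2(1+3\eta)\sigma^2\ell/(1-\rho).$$

Each age occurs at most $s$ times, and all coefficients have the same law as a function of age. Put $b=I_{T^c}x_t$, and treat the exceptional events by Cauchy–Schwarz. We obtain
$$\mathbb E[1_{\mathcal G}\|b\|^2]\le s\,\mathbb E\sum_{j\le L}\xi_j^2\,1\Big\{\sum_{r\le j}\xi_r^2\le E_+\Big\}+o(s)\le sE_++o(s).\tag{15}$$
The last step holds because the inner sum is at most $E_+$ on every path.

*Step 5: the upper bound.* Apply Lemma 3 on $\mathcal G$, with $\hat\phi_u=0$ and the constant input $b_u\equiv b$. Since $a=1$, the LS-started KF maps constant observations $Ab$ to $A_T^\dagger Ab$. By linearity, the estimate in that lemma is $\hat z+b-A_T^\dagger Ab$.

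The set $\Lambda_u$ contains only indices of age at most $L+t-u+1$, older missed indices, and false flags. We bound their contributions to the bracket in Lemma 3(1).

- Indices of the first kind contribute $O(s(L+t-u)(1+t-u))$ in expectation. This includes $\|\phi_u\|^2$ and their share of $\|I_{T^c}(x_t-x_u)\|^2$.
- Older missed indices contribute $o(s)$, by Step 4 and Cauchy–Schwarz.
- False flags contribute $o(s)$. Indeed, Lemma 3(2) gives $\mathbb E[g_{u,i}^21_{\mathcal E}]\le C\ell\Pr(\mathcal E)+Ce^{-2\ell}$ for any event $\mathcal E$.

The boundary term is $O(S\omega^h)=o(1)$. Summing with the weights $\omega^{t-u}$ gives
$$\mathbb E\big[1_{\mathcal G}\|\hat z+b-A_T^\dagger Ab-\bar x_t\|^2\big]=O(sL)=o(s\ell).\tag{16}$$

Block elimination gives $b-A_T^\dagger Ab=\mathcal L(b-d)$, where $d=(\Pi_VA_{T\setminus V})^\dagger\Pi_VAb$. By (12), $\|d\|\le C\|b\|/\ell$. So (13), (15) and (16) give
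$$\mathbb E[1_{\mathcal G}\|\hat z-\bar x_t\|^2]\le(1+\mu+o(1))\,sE_+ .$$

For every $A$, we have $\mathbb E\|\bar x_t\|^4\le\mathbb E\|x_t\|^4\le Cm^4$. The mean square distance from $\bar x_t$ to the ball of radius $m^2$ is therefore $O(1)$. As in (11), bad matrices and $\mathcal G^c$ add $O(m^4\cdot m^{-4})=O(1)$. Averaging over $A$, the gap is at most
$$(1+3\eta+o(1))\,2\sigma^2s\ell/(1-\rho)^2 .$$

*Step 6: the lower bound.* Let $V$ be a fixed set of size $S-sL$, active from time $0$. Create $sL$ slots, each with a private block of $M=\lfloor m/(2sL)\rfloor$ other indices. Then $\log M=(1-o(1))\ell$. In each of the last $L$ frames, activate $s$ of the slots, each at a uniformly chosen index of its block.

Fix a good $A$ and put $b=I_{V^c}x_t$. The argument for (16), with $T=V$, gives
$$\mathbb E\|\hat z+\mathcal Lb-\bar x_t\|^2=O(sL),$$
where $\hat z$ is a function of the data. So the square root of the gap of any estimator is at least $\mathrm{mmse}(\mathcal Lb)^{1/2}-O(\sqrt{sL})$. Here mmse denotes the minimum mean square error given the data.

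Let $\tilde b$ be a conditionally independent copy of $b$ given the data. Since $b-\tilde b$ is $2sL$-sparse, (13) gives
$$\mathrm{mmse}(\mathcal Lb)=\tfrac12\mathbb E\|\mathcal L(b-\tilde b)\|^2=(1+\mu+o(1))\,\mathrm{mmse}(b).$$

Consider a slot of age $j$. Reveal all other slots and the values $\xi_1,\dots,\xi_j$, but not the walk on $V$. The data are then Gaussian, with a mean shift $A_\iota\xi_r$ in the last $j$ frames.

For $\iota=i$, this shift can be produced by adding $\Pi_VA_i\xi_r$ to the noise and $A_V^\dagger A_i(\xi_r-\xi_{r-1})$ to the increments on $V$, where $\xi_0=0$. By the data processing inequality for relative entropy,
$$D_i\le\frac{1-\rho+o(1)}{2\sigma^2}\sum_{r\le j}\xi_r^2+C\sum_{r\le j}(\xi_r-\xi_{r-1})^2 .$$
Let $\mathcal A_j$ be the event that the first sum is at most $E_-:=2(1-2\eta)\sigma^2\ell/(1-\rho)$ and the second is at most $\ell^{3/4}$. Lemma 4 applies on $\mathcal A_j$, so
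$$\mathrm{mmse}(b)\ge(1-o(1))\,s\,\mathbb E\sum_{j\le L}\xi_j^21_{\mathcal A_j}.$$

By (14) and Markov's inequality, with probability $1-o(1)$ we have both $\sum_{r\le L}\xi_r^2>E_-$ and $\sum_{r\le L}(\xi_r-\xi_{r-1})^2\le\ell^{3/4}$. On that event,
$$\sum_{j\le L}\xi_j^21_{\mathcal A_j}\ge E_--\max_{j\le L}\xi_j^2 .$$
Doob's inequality gives $\mathbb E\max_{j\le L}\xi_j^2=O(L)=o(\ell)$. Hence $\mathrm{mmse}(b)\ge(1-o(1))sE_-$.

Averaging over $A$, the gap under this prior is at least $(1-2\eta-o(1))\,2\sigma^2s\ell/(1-\rho)^2$. The prior does not depend on $A$, so the same bound holds for the supremum. Letting $\eta\to0$ completes the proof. ∎
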